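# A Short Convergence Proof for Distributed Optimal Dispatch over Lossy Communication Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed energy resources (DERs) often have to be coordinated over links that lose packets. Wu, Yang, Wu, Kalsi and Johansson proposed a running-sum algorithm for this task and stated an almost sure convergence theorem. This paper gives a short, self-contained analysis under their assumptions: a strongly connected graph, i.i.d. packet drops, strictly convex and continuously differentiable costs, and nonincreasing step sizes that are square summable but not summable. As in their theorem, limits are taken along the times at which an agent's weight is above a fixed threshold. We prove that the generations converge to the optimal dispatch and that the incremental cost estimates approach the dual optimal set. The estimates have a common limit if that set is a single point or if the step sizes are $O(1/t)$. The original theorem asserts such a limit without either condition, and a two-agent example shows that this assertion is false.**

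***Index Terms*—Almost sure convergence; DER coordination; Lyapunov functions; Packet drops; Push-sum.**

## I. Introduction

A group of generators must share a given demand at the least total cost. In a distributed solution, each generator keeps an estimate of the optimal incremental cost and revises it using messages from its neighbors. In practice, these messages may travel in one direction only, and some never arrive.

For directed networks that are strongly connected over windows of fixed length, the authors of [2] combined push-sum averaging [3] with subgradient steps. The authors of [4] later analyzed that method with a quadratic Lyapunov function. For random packet drops, the authors of [5] showed that exact averaging remains possible if agents transmit running sums. Wu *et al.* [1] joined these two ideas in the dispatch algorithm studied here. Related algorithms are analyzed in [6], [7] for strongly convex costs, with connectivity guaranteed over windows of fixed length.

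Random drops allow arbitrarily long outages, so the weights by which the agents divide can become arbitrarily small. For random graphs, the method described in [8] avoids this difficulty by changing the algorithm: agents with small weights stop transmitting. For the algorithm and assumptions of [1], the only earlier argument we know is the one in [1]. It first uses weak ergodicity of random matrix products to compare each estimate with the network average. It then treats that average as a perturbed gradient iteration.

The main contribution of this paper is a proof that needs neither step. We fix a level $c$ above the optimal incremental costs and measure the total mass that the network holds above that level. Three elementary inequalities show that this quantity tends to zero, and none of them divides by a weight. The only convergence theorem used in this argument is Doob's: *a nonnegative supermartingale converges almost surely (a.s.) to a finite limit.*

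One clause of [1, Theorem 1] needs correction. When the optimal incremental cost is not unique, the estimates can fail to converge to a point. We therefore prove the theorem as stated when this cost is unique. In general, we prove its conclusion on the generations unchanged, together with convergence of the estimates to the optimal set.

Section II describes the model and the algorithm. Section III states the counterexample. Section IV contains the theorem and the short proof. Section V, which that proof does not use, treats nonunique incremental costs. Section VI concludes.

## II. Preliminary

### A. Communication Network

The agents form a directed graph with nodes $\mathcal V=\{1,\dots,N\}$ and links $\mathcal E$, without self-loops. Here $(j,i)\in\mathcal E$ is a link from $i$ to $j$. Let $\mathcal N_j^{\rm in}$ be the set of in-neighbors of $j$, let $d_j^{\rm out}$ be its out-degree, and put $a_j=1/(1+d_j^{\rm out})\ge 1/N$. Set $r_{ji}(t)=1$ if link $(j,i)$ delivers its packet in round $t$, and $r_{ji}(t)=0$ otherwise.

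**Assumption 1.** *The graph is strongly connected, and each agent knows its out-degree.*

**Assumption 2.** *The variables $r_{ji}(t)$ are independent over links and rounds, with $\mathbf P(r_{ji}(t)=1)=p_{ji}>0$.*

A round is *lossless* if every link delivers, which has probability $p=\prod_{(j,i)\in\mathcal E}p_{ji}>0$. A *run* consists of $N$ consecutive lossless rounds. Almost surely there are infinitely many runs. We write $[t,s)$ for $\{t,\dots,s-1\}$.

### B. The Dispatch Problem

Let $X_j=[x_j^{\min},x_j^{\max}]\subset\mathbb R_+$ and $\sum_jx_j^{\min}\le D\le\sum_jx_j^{\max}$. The problem is

$$\min\ \sum_jC_j(x_j)\quad\text{subject to}\quad\sum_jx_j=D,\quad x_j\in X_j. \tag{1}$$

**Assumption 3.** *Each $C_j$ is strictly convex and continuously differentiable.*

Let $x^*$ be the unique solution of (1). For $\lambda\in\mathbb R$, let $\hat x_j(\lambda)$ minimize $C_j(x)-\lambda x$ over $X_j$. It equals $(C_j')^{-1}(\lambda)$ on $[C_j'(x_j^{\min}),C_j'(x_j^{\max})]$ and is constant on each side of this interval. Thus $\hat x_j$ is nondecreasing, bounded and uniformly continuous. Given any splitting $D=\sum_jD_j$, define

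$$g_j(\lambda)=\hat x_j(\lambda)-D_j,\qquad g=\sum_jg_j,\qquad B=\sum_j\sup_\lambda|g_j(\lambda)|.$$

The concave dual function of (1) has derivative $-g$, so the set of optimal incremental costs is

$$\Lambda^*=\{\lambda\in\mathbb R:g(\lambda)=0\}.$$

It is a nonempty closed interval by the intermediate value theorem. For $\lambda\in\Lambda^*$, the vector $\hat x(\lambda)$ is feasible and minimizes the Lagrangian, so $\hat x(\lambda)=x^*$. In particular, $\Lambda^*=\{C_j'(x_j^*)\}$ as soon as one $x_j^*$ lies strictly between its limits.

The multiplier ranges over $\mathbb R$ because the constraint is an equality. The range $\mathbb R_+$ written in [1] gives the same optimal set whenever $g(0)<0$.

### C. The Running-Sum Algorithm

**Algorithm 1** ([1]). Start with arbitrary $v_j(0)\in\mathbb R$, with $y_j(0)=1$, and with all $\sigma_j,\eta_j,\rho_{ji},\nu_{ji}$ equal to zero. In round $t\ge0$, agent $j$ broadcasts

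$$\sigma_j(t+1)=\sigma_j(t)+a_jv_j(t),\qquad \eta_j(t+1)=\eta_j(t)+a_jy_j(t).$$

For $i\in\mathcal N_j^{\rm in}\cup\{j\}$, it stores

$$(\rho_{ji},\nu_{ji})(t+1)=\begin{cases}(\sigma_i,\eta_i)(t+1),&\text{if } i=j\text{ or }r_{ji}(t)=1,\\ (\rho_{ji},\nu_{ji})(t),&\text{otherwise.}\end{cases}$$

Summing over the same $i$, it computes

$$w_j(t+1)=\sum_i\big(\rho_{ji}(t+1)-\rho_{ji}(t)\big),\qquad y_j(t+1)=\sum_i\big(\nu_{ji}(t+1)-\nu_{ji}(t)\big).$$

Finally, with all quantities taken at time $t+1$, it sets

$$\lambda_j=w_j/y_j,\qquad x_j=\hat x_j(\lambda_j),\qquad v_j=w_j-\gamma\, g_j(\lambda_j).$$

The weights $y_j$ stay positive, since $y_j(t+1)\ge a_jy_j(t)$.

**Assumption 4.** *The step sizes $\gamma(t)$, $t\ge1$, are positive and nonincreasing, with $\sum_t\gamma(t)=\infty$ and $\sum_t\gamma(t)^2<\infty$.*

These are the four assumptions of [1], in a different order. As in [1], agent $j$ is observed at the times

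$$\mathcal T_j=\{t\ge1:y_j(t)\ge N^{-N}\}=\{t_{j,1}<t_{j,2}<\cdots\}.$$

## III. Motivating Example and Problem Statement

Theorem 1 of [1] asserts that, under Assumptions 1–4, almost surely $x_j(t_{j,k})\to x_j^*$ and $\lambda_j(t_{j,k})\to\lambda^*$ for some optimal $\lambda^*$.

Consider two agents linked in both directions, with

$$C_j(x)=\tfrac12x^2,\quad X_j=[0,1],\quad D_1=0,\quad D_2=2,\quad p_{12}=p_{21}=0.1,\quad\gamma(t)=t^{-2/3}. \tag{2}$$

All four assumptions hold. The demand equals the total capacity, which [1] allows, and $\Lambda^*=[1,\infty)$.

**Proposition 1.** *For the data (2) and any initial values, both sequences $(\lambda_j(t_{j,k}))_k$ are a.s. unbounded.*

The proof is in Section V-B. The difficulty in [1] is that its consensus bounds (21) and (23) are derived only at times with large weight, but are later summed over all times.

The statement to prove in general is therefore that $x_j(t_{j,k})\to x_j^*$ and that $\lambda_j(t_{j,k})$ approaches the set $\Lambda^*$. When $\Lambda^*$ is a point, this is exactly the assertion of [1].

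## IV. Main Results

### A. Convergence Results

Following [5], attach to each link a buffer holding what has been sent but not yet received. Fix a level $c\in\mathbb R$. For $t\ge1$, define a vector $u(t)$ with one coordinate for each agent and one for each buffer:

$$u_j=w_j-cy_j=y_j(\lambda_j-c),\qquad u_{(j,i)}=(\sigma_i-\rho_{ji})-c(\eta_i-\nu_{ji}).$$

With $z^+$ denoting the coordinatewise positive part, put

$$V_c(t)=\|u(t)^+\|_1,\qquad W_c(t)=\|(-u(t))^+\|_1.$$

By the definition of $\mathcal T_j$,

$$-N^NW_c(t)\le\lambda_j(t)-c\le N^NV_c(t)\qquad\text{for }t\in\mathcal T_j. \tag{3}$$

**Lemma 1.** *Let Assumptions 1–4 hold. Then every $\mathcal T_j$ is a.s. infinite. If $g(c)>0$, then $V_c(t)\to0$ a.s. If $g(c)<0$, then $W_c(t)\to0$ a.s.*

Lemma 1 is proved in Section IV-B. The theorem follows directly from it.

**Theorem 1.** *Let Assumptions 1–4 hold. Then Algorithm 1 satisfies, a.s. for every $j\in\mathcal V$,*

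$$x_j(t_{j,k})\to x_j^*\quad\text{and}\quad\operatorname{dist}\big(\lambda_j(t_{j,k}),\Lambda^*\big)\to0\qquad\text{as }k\to\infty.$$

*In particular, if the optimal incremental cost $\lambda^*$ is unique, then $\lambda_j(t_{j,k})\to\lambda^*$ a.s.*

*Proof.* The function $g$ is positive to the right of $\Lambda^*$ and negative to its left. Applying Lemma 1 and (3) to every rational $c\notin\Lambda^*$ gives, a.s.,

$$\inf\Lambda^*\le\liminf_k\lambda_j(t_{j,k})\le\limsup_k\lambda_j(t_{j,k})\le\sup\Lambda^*.$$

Hence the distance to the interval $\Lambda^*$ tends to zero. Since $\hat x_j$ is uniformly continuous and equals $x_j^*$ on $\Lambda^*$, we also get $x_j(t_{j,k})\to x_j^*$. ∎

### B. Proof of Lemma 1

Let $h(t)$ have entries $g_j(\lambda_j(t))$ at the agents and zero at the buffers, so that $\|h(t)\|_1\le B$. On each link,

$$\rho_{ji}(t+1)-\rho_{ji}(t)=r_{ji}(t)\big(a_iv_i(t)+\sigma_i(t)-\rho_{ji}(t)\big),$$

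and the same holds with $(\nu,y,\eta)$ in place of $(\rho,v,\sigma)$. Therefore

$$u(t+1)=M(t)\big(u(t)-\gamma(t)h(t)\big), \tag{4}$$

where

$$\begin{aligned}[M(t)z]_j&=a_jz_j+\sum_{i\in\mathcal N_j^{\rm in}}r_{ji}(t)\,(a_iz_i+z_{(j,i)}),\\ [M(t)z]_{(j,i)}&=(1-r_{ji}(t))\,(a_iz_i+z_{(j,i)}).\end{aligned}$$

The matrix $M(t)$ is column stochastic, and its nonzero entries are at least $1/N$. If $[t,s)$ contains a run, then

$$[M(s-1)\cdots M(t)]_{j\ell}\ge N^{-(s-t)}\quad\text{for every agent }j\text{ and every coordinate }\ell. \tag{5}$$

Indeed, follow a unit of mass placed at $\ell$. After the first round of the run, all of it is at agents. The other $N-1$ rounds carry a positive share to $j$, and an agent always retains a share of what it holds. So the entry in (5) contains a product of $s-t$ nonzero matrix entries.

The vector with entries $y_j$ and $\eta_i-\nu_{ji}$ is multiplied by $M(t)$ in each round, so it is nonnegative with sum $N$. By (5), $y_j(s)\ge N^{1-N}$ whenever $[s-N,s)$ is a run. Thus $\mathcal T_j$ is a.s. infinite.

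Write $V=V_c$ and $\delta=g(c)$, and note that $\delta\le B$. Call a time $s$ *high* if $u_j(s)\ge B\gamma(s)$ for every agent $j$.

**Lemma 2.** *Suppose $\delta\ge0$. On every sample path, for $1\le t\le s$:*

*(a) $V(s+1)\le V(s)+B\gamma(s)$.*

*(b) If $s$ is high, then $V(s+1)\le V(s)-\delta\gamma(s)$.*

*(c) If $s$ is not high and $[t,s)$ contains a run, then*

$$V(s)\le\big(1-N^{-(s-t)}\big)V(t)+(s-t+1)B\gamma(t).$$

*Proof.* Since $(M(s)z)^+\le M(s)z^+$ and the columns of $M(s)$ sum to one, (4) gives

$$V(s+1)\le\big\|(u(s)-\gamma(s)h(s))^+\big\|_1.$$

This proves (a). If $s$ is high, the agent coordinates of both $u(s)$ and $u(s)-\gamma(s)h(s)$ are nonnegative. The right-hand side then equals $V(s)-\gamma(s)\sum_jg_j(\lambda_j(s))$. Moreover every $\lambda_j(s)\ge c$, so this sum is at least $\delta$. This proves (b).

For (c), choose an agent $j$ with $u_j(s)<B\gamma(s)$. By (4), $u(s)=\Phi u(t)+e$, where $\Phi=M(s-1)\cdots M(t)$ and $\|e\|_1\le(s-t)B\gamma(t)$. Treating coordinate $j$ separately,

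$$V(s)\le B\gamma(s)+\sum_{\ell\ne j}[\Phi\, u(t)^+]_\ell+\|e\|_1.$$

By (5), each column of $\Phi$ sums to at most $1-N^{-(s-t)}$ once row $j$ is removed. This proves (c). ∎

Now let $\delta>0$. Choose an integer $L$ with $\delta L\ge1+2BNp^{-N}$, and put

$$s_k=1+kL,\qquad\gamma_k=\gamma(s_k),\qquad Z_k=V(s_k)+\delta L\gamma_k,\qquad K=(2L+1)BN^L.$$

Let $\tau_k$ be the least $n\le L$ such that $[s_k,s_k+n)$ contains a run, with $\tau_k=L$ if there is none. Successive groups of $N$ rounds are runs independently with probability $p^N$, so $\mathbf E\tau_k\le Np^{-N}$. We claim that

$$Z_{k+1}\le\max\{V(s_k)+2B\tau_k\gamma_k,\ K\gamma_k\}. \tag{6}$$

Suppose first that every time in the possibly empty interval $[s_k+\tau_k,s_{k+1})$ is high. Then (a) and (b) give

$$V(s_{k+1})\le V(s_k)+B\tau_k\gamma_k-\delta(L-\tau_k)\gamma_{k+1}.$$

Adding $\delta L\gamma_{k+1}$ gives $Z_{k+1}\le V(s_k)+2B\tau_k\gamma_k$.

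Otherwise some $s$ in that interval is not high, and $[s_k,s)$ contains a run. Apply (c) up to time $s$ and (a) afterwards to get

$$Z_{k+1}\le(1-N^{-L})V(s_k)+(2L+1)B\gamma_k.$$

The right-hand side is a convex combination of $V(s_k)$ and $K\gamma_k$. This proves (6).

The first entry of the maximum in (6) equals $Z_k-\gamma_k\xi_k$, where $\xi_k=\delta L-2B\tau_k$ satisfies $\mathbf E\xi_k\ge1$ and $|\xi_k|\le K$. Let $\mathcal F_k$ be generated by the rounds before $s_k$. Then $Z_k$ is $\mathcal F_k$-measurable and $\xi_k$ is independent of $\mathcal F_k$. Squaring (6) and bounding the maximum of the squares by their sum, we obtain

$$\mathbf E[Z_{k+1}^2\mid\mathcal F_k]\le Z_k^2-2\gamma_kZ_k+2K^2\gamma_k^2.$$

Hence

$$Z_k^2+2\sum_{i<k}\gamma_iZ_i+2K^2\sum_{i\ge k}\gamma_i^2$$

is a nonnegative supermartingale, and it converges a.s. It follows that, a.s., $\sum_k\gamma_kZ_k<\infty$ and $Z_k$ converges. Since $\sum_k\gamma_k\ge L^{-1}\sum_t\gamma(t)=\infty$, the limit is zero. By (a), $V(t)\le Z_k+LB\gamma_k$ on $[s_k,s_{k+1})$, so $V(t)\to0$ a.s.

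Of the functions $g_j$ we used only that they are bounded and nondecreasing. Reverse the signs of $v,w,\sigma,\rho,\lambda,c$ and replace $g_j(\lambda)$ by $-g_j(-\lambda)$. This preserves those properties and the recursion, and it exchanges $V$ with $W$. The case $g(c)<0$ follows. ∎

**Remark 1.** The buffers and the matrices $M(t)$ come from [5], and runs of lossless rounds are used in [1, Appendix A]. For probability vectors $P,Q$ and $c\ge1$, the quantity $\|(P-cQ)^+\|_1$ is the $E_\gamma$ (hockey-stick) divergence, and its monotonicity under stochastic matrices is the data-processing inequality [9]. Part (c) is a form of Doeblin's minorization argument; see [10] for related contraction estimates. The final supermartingale is the device of Robbins and Siegmund [11]. What this paper adds is the use of $V_c$ for the gradient iteration, through the alternative between (b) and (c).

## V. Case Studies

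Theorem 1 is now proved. This section asks whether the estimates settle at a single point when $\Lambda^*$ has more than one.

### A. Step Sizes of Order $1/t$

For the step sizes used in the simulations of [1], Lemma 2 also gives a single limit.

**Proposition 2.** *Let Assumptions 1–4 hold and let $\gamma(t)=O(1/t)$. Then, a.s., all sequences $(\lambda_j(t_{j,k}))_k$ converge to one common, possibly random, point of $\Lambda^*$.*

*Proof.* Fix $c\in\Lambda^*$, so that $\delta=0$. We first show that $V=V_c$ converges. Put $n(s)=\lfloor\log_{N+1}\sqrt s\rfloor$ and $s'=s-n(s)$. The map $s\mapsto s'$ is nondecreasing and takes every positive integer value.

Call $s$ *bad* if $[s',s)$ contains no run. This has probability at most $(1-p^N)^{\lfloor n(s)/N\rfloor}=O(s^{-\alpha})$ for some $\alpha>0$. Thus $\sum_{s\text{ bad}}\gamma(s)$ has finite mean and is a.s. finite.

Fix $\varepsilon>0$. If $s$ is large and not bad, then $V(s+1)\le\max\{V(s),V(s'),\varepsilon\}$. For high $s$ this is (b). For other $s$ it follows from (c) and (a), because $N^{n(s)}(n(s)+2)B\gamma(s')\to0$. Consequently $U(s)=\max\{\varepsilon,V(s'),\dots,V(s)\}$ satisfies

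$$U(s+1)\le U(s)+B\gamma(s)\mathbf 1_{\{s\text{ bad}\}}$$

for all large $s$, and so it converges a.s. By (a),

$$0\le U(s)-\max\{\varepsilon,V(s')\}\le n(s)B\gamma(s')\to0.$$

Hence $\max\{\varepsilon,V(t)\}$ converges for every $\varepsilon>0$, and $V_c$ has a finite limit a.s. By symmetry, so does $W_c$.

Suppose $\lim V_c>0$. By (c) with $t=s-N$, every large $s$ for which $[s-N,s)$ is a run must be high. The buffers are empty at such a time, so $W_c(s)=0$. Therefore $\lim W_c=0$.

Together with Lemma 1, this shows that a.s., for every rational $c$, either $V_c\to0$ or $W_c\to0$. By (3), no rational lies strictly between $\min_j\liminf_k\lambda_j(t_{j,k})$ and $\max_j\limsup_k\lambda_j(t_{j,k})$. Both are finite, by (3) at any fixed $c\in\Lambda^*$. They are therefore equal, and their value lies in $\Lambda^*$ by Theorem 1. ∎

### B. Motivating Example Revisited

*Proof of Proposition 1.* Take $c=0$ and let $S(t)$ be the sum of the coordinates of $u(t)$. By (4),

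$$S(t+1)-S(t)=\gamma(t)\big(2-x_1(t)-x_2(t)\big)\ge\gamma(t)\big(1-x_1(t)\big)\ge0. \tag{7}$$

If rounds $t-2$ and $t-1$ are lossless, then $y_1(t)=y_2(t)=1$ and $\lambda_1(t)=\lambda_2(t)=S(t)/2$. Such times belong to $\mathcal T_1\cap\mathcal T_2$ and a.s. occur infinitely often. Since $S$ is nondecreasing, it suffices to show that $S$ is a.s. unbounded.

For large $m$, choose $\lfloor2^{m-1}/(m+3)\rfloor$ disjoint slots $\{t-2,\dots,t+m\}$ in $[2^{m-1},2^m)$. On these slots $\gamma\ge2^{-2m/3}$. Call a slot an *outage* if rounds $t-2$ and $t-1$ are lossless and agent 1 receives nothing from agent 2 in rounds $t,\dots,t+m-1$.

The number $J_m$ of outages is binomial with success probability $10^{-4}(0.9)^m$, so its mean $\mu_m$ has order $(1.8)^m/m$. Chebyshev's inequality gives $\mathbf P(J_m<\mu_m/2)\le4/\mu_m$, which is summable. Since $1.8>2^{2/3}$, the Borel–Cantelli lemma yields

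$$2^{-2m/3}J_m\to\infty\quad\text{a.s.} \tag{8}$$

During an outage, for $0\le i<m$, we have $y_1(t+i)=2^{-i}$ and

$$\lambda_1(t+i+1)=\lambda_1(t+i)-2^i\gamma(t+i)\,x_1(t+i).$$

Thus either $x_1(t+m-1)\le1/2$, or $\lambda_1(t+m)\le S(t)/2-2^{m/3-2}$. If $S$ is bounded and $m$ is large, the second alternative forces $x_1(t+m)=0$. In both cases, (7) shows that the outage increases $S$ by at least $2^{-2m/3}/2$. By (8), $S$ is bounded only on an event of probability zero. ∎

## VI. Conclusions

Under the assumptions of [1], and along the times $\mathcal T_j$, the running-sum algorithm a.s. converges to the optimal dispatch, and its incremental cost estimates approach the dual optimal set. The proof uses three pathwise inequalities and one supermartingale. The estimates have a common limit if the optimal incremental cost is unique or if $\gamma(t)=O(1/t)$, but not in general. We have not determined whether a limit must exist for slower step sizes when $\Lambda^*$ is a bounded interval of positive length.
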